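# Intersection of factorisation spaces with different links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intersection property for factorisation spaces combines several factorisations of a function, provided that they are all written on the same scale. We treat the case where the scales differ. We determine exactly which pairs of link functions can each remove a pairwise interaction from one regular response. They are two powers, two logarithms of Möbius functions (or limits of these), and one sporadic pair, the arctangent and the logarithm. For interactions of any given order, we prove that the two links must be related by a fixed algebraic differential equation. For analytic links, the same equation is forced by any finite table with enough distinct levels. As applications we obtain a minimal factorisation theorem and a Hammersley–Clifford theorem in which the link is unknown.

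## 1 Introduction

### 1.1 Intersection property

#### 1.1.1 Factorisation spaces and links

Let $I$ be a finite set and $E=\prod_{i\in I}E_i$. For $\mathcal A\subseteq\mathcal P(I)$, write $\hat{\mathcal A}$ for the lower set that it generates, and $U_{\mathcal A}$ for the space of sums $\sum_{\sigma\in\mathcal A}\phi_\sigma(x_\sigma)$. Sergeant-Perthuis [16] proves the intersection property

$$\bigcap_jU_{\mathcal A_j}=U_{\bigcap_j\hat{\mathcal A}_j};\tag{1.1}$$

see also [11, Appendix B]. Hence every function $\phi$ has a minimal factorisation: there is a smallest lower set $\Delta(\phi)$ with $\phi\in U_{\Delta(\phi)}$. Applied to the logarithm of a positive density, (1.1) gives the graphoid intersection axiom and the Hammersley–Clifford theorem. Any other scale could replace the logarithm.

**Definition 1.1.** A *link* on an open interval $J$ is a smooth function $u:J\to\mathbb R$ whose derivative never vanishes. We identify $u$ with $cu+d$ for $c\neq0$. Its factorisation spaces are
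$$\mathcal F^u_{\mathcal A}=\{f:E\to J\ :\ u\circ f\in U_{\mathcal A}\}.$$
The link $u$ *removes* a nonempty set $\sigma\subseteq I$ from the response $f$ if $\sigma\notin\Delta(u\circ f)$.

**Definition 1.2.** A response $f$ is *regular* if the $E_i$ are open intervals, $f$ is smooth, and its first partial derivatives never vanish. Its links are considered on $J=f(E)$.

For regular $f$, the link $u$ removes $\sigma$ exactly when the mixed derivative $\partial_\sigma(u\circ f)$ vanishes identically. Some nondegeneracy is needed: if $f$ ignores $x_i$, every link removes every set containing $i$.

An interaction that is present on one scale may be absent on another. This is the basis of transformations to additivity [2, 14], and an old difficulty in interpreting hierarchical models [1, 3]. Equation (1.1) describes $\mathcal F^u_{\mathcal A}\cap\mathcal F^v_{\mathcal B}$ only when $u=v$. We ask when two different scales can both simplify the same response.

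#### 1.1.2 Main theorem

**Theorem 1.1 (Two links).** *Let $f$ be regular, and let $u\neq v$ be links, each of which removes some pair of variables from $f$. Then there is a smooth parameter $p:J\to\mathbb R$ with $p'\neq0$ such that, up to exchanging $u$ and $v$, one of the following holds:*

*(i) $p>0$, $u=p$ and $v=p^\lambda$, with $\lambda\neq0,1$;*

*(ii) each of $u,v$ has the form $\log\left|\frac{p-c}{p-d}\right|$ or $\frac1{p-c}$, with real $c\ne d$ outside $p(J)$ that depend on the link;*

*(iii) $p>0$, $u=\arctan p$ and $v=\log p$.*

*Conversely, near any point of $J$, every pair in this list is realised by a regular response of four variables.*

Nothing is assumed about the other interactions of $f$, and the two removed pairs may be disjoint.

After a Möbius change of parameter, case (ii) contains any two of $p$, $1/p$, $\log p$, $\log(1-p)$ and $\operatorname{logit}p$. The logit and the complementary log-log link do not form a pair of the list. Neither do $p$ and $\arcsin\sqrt p$. For such links, $\mathcal F^u_{\mathcal A}\cap\mathcal F^v_{\mathcal B}$ contains no regular response as soon as $\hat{\mathcal A}$ and $\hat{\mathcal B}$ each miss a pair.

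The closest earlier results concern a single scale. Scheffé [14, §4.1] gives the criterion for one pair $\{i,j\}$ to be removable: $f_{ij}/(f_if_j)$ must be a function of $f$. This function is $-u''/u'$, so the pair determines its link. Gorman [7] obtains a common additive scale from overlapping separable sets. Horowitz [8] identifies and estimates the link of a fully additive model. Particular identities involving two scales, of the kind used below for (iii), occur in the exceptional planar webs of Pirio and Trépreau [13]. We know of no earlier classification of the possible pairs of links.

#### 1.1.3 Higher orders and finite tables

Throughout the paper,
$$g=v\circ u^{-1},\qquad h=1/g',\qquad k=h'/h=-g''/g'.$$
Call the pair *classical* if $h(t)=C|t-t_0|^\kappa$, or if $h'''=ch'$, for suitable constants. All pairs in Theorem 1.1 are classical.

**Theorem 1.2 (Interactions of any order).** *For every $r\ge2$ there is a nonzero polynomial $\Theta_r$ with integer coefficients and the following property. If $u$ and $v$ each remove a set of at most $r$ variables from a regular response, then*
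$$\Theta_r\big(t,g(t),g'(t),g''(t),\dots\big)=0\quad\text{on }u(J).\tag{1.2}$$
*For $r=2$, equation (1.2) holds exactly for the classical pairs.*

Thus, if $g$ is analytic and satisfies no algebraic differential equation, no regular response has a nontrivial factorisation on both scales. We do not classify the pairs that occur for $r\geq3$.

Like (1.1), the next theorem allows arbitrary sets $E_i$ and needs no smoothness of the response.

**Theorem 1.3 (Finite tables).** *Let $u,v$ be real analytic links on $J$ that do not satisfy (1.2), and let $K\subset J$ be a compact interval. There is $N=N(u,v,K,r)$ with the following property. If $|E_i|\ge N$ for all $i$ and $f:E\to K$ is injective in each variable separately, then $u$ and $v$ cannot both remove a set of at most $r$ variables from $f$.*

This is in the spirit of the Elekes–Rónyai theorem [5], where a large finite grid forces a special functional form. Our proof gives no explicit value of $N$.

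### 1.2 Hammersley–Clifford theorem

The Hammersley–Clifford theorem passes from missing pairwise interactions to a factorisation over cliques. Suppose now that each pair may be removed by its own link. Theorem 5.2 gives a condition on the graph of irremovable pairs under which one link still gives a clique factorisation. The condition holds for cycles of length at least five, and the conclusion fails for the cycle of length four. Theorem 5.1 shows that, for lattice-like models, one link gives a factorisation that is minimal among all links and at all orders.

### 1.3 Structure of this document

Section 2 describes the classical pairs, constructs the examples and derives a functional equation. Section 3 shows that holomorphic solutions of this equation exist only for classical pairs. Section 4 passes to real responses and proves Theorems 1.1–1.3. Section 5 contains the applications.

## 2 Pairs of links and their functional equation

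### 2.1 Classical pairs

**Lemma 2.1.** *Put $m=h'''/h=k''+3kk'+k^3$. A pair of links is classical if and only if*
$$(kk''-2k'^2)(km'-k'm)=0.\tag{2.1}$$

*Proof.* The first factor vanishes when $h$ is a power. The second equals $(h'h''''-h''h''')/h^2$. This proves necessity.

Assume (2.1), and suppose that the second factor is nonzero somewhere. Then on some interval $1/k$ is affine and nonconstant, say $k=\kappa/(t-t_0)$, and the second factor is the nonzero function $-2\kappa^2(\kappa-1)(\kappa-2)(t-t_0)^{-5}$. At an endpoint of this interval inside $u(J)$, both $k$ and the second factor are still nonzero. So the formula for $k$ extends past that endpoint, and hence to all of $u(J)$.

Otherwise $h'h''''=h''h'''$ everywhere. If $h$ is nonconstant, then on some interval it is a nonconstant solution of $h'''=ch'$. At an interior endpoint, $(h',h'')\ne(0,0)$ by uniqueness for linear equations. Just beyond the endpoint, $h'\neq0$ and $h'''/h'$ is constant. The identities $h'''=ch'$ and $h''''=ch''$ at the endpoint show that this constant is $c$. So $h'''=ch'$ everywhere. ∎

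**Lemma 2.2.** *A classical pair with $u\neq v$ is of type (i) or (ii), or else satisfies $h(t)=\cos t-A$ with $A\in\mathbb R$, after affine changes and possibly an exchange of the links. The value $A=0$ gives type (iii).*

*Proof.* If $h=C|t-t_0|^\kappa$ with $\kappa\ne0,1$, take $p=|u-t_0|$ to get (i). Otherwise $h'''=ch'$. If $c<0$, affine changes give $h=\cos t-A$.

If $c=0$ put $p=u$, and if $c>0$ put $p=e^{\sqrt c\,u}$. Then $dp/du$ and $dp/dv$ are real polynomials in $p$ of degree at most two. If $dp/dv$ has nonreal roots, then $v$ is an arctangent and, after rescaling $v$, the derivative $dv/du$ is a trigonometric polynomial of degree one in $v$. Exchanging the links returns us to $c<0$.

In the remaining case, the vector fields $(dp/du)\partial_p$ and $(dp/dv)\partial_p$ have all their zeros on $\mathbb{RP}^1\setminus p(J)$. There are at least two distinct zeros, since $u\ne v$. So this complement is a nondegenerate arc, and a Möbius change makes $p$ and all the zeros finite. Integration gives (ii).

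Finally, if $A=0$ we can arrange $h=\sin t$ on a subinterval of $(0,\pi)$. Then $p=\tan(u/2)$ gives (iii). ∎

### 2.2 Examples

We prove the converse part of Theorem 1.1. In each example $u$ removes $\{1,2\}$ and $v$ removes $\{3,4\}$. The response is written in the parameter $p$ and restricted to a small box.

For (i), take $p=(x_1+x_2)(x_3+x_4)^{1/\lambda}$ with positive variables.

For (ii), let $c_1,c_2$ be the constants of $u$, with $c_1=c_2=c$ if $u=1/(p-c)$. Define $c_3,c_4$ from $v$ in the same way, and take
$$p=\frac{\sum_ic_ix_i}{\sum_ix_i}.$$
The numerator of $p-c_j$ omits every $x_i$ with $c_i=c_j$, which gives the two removals. The $c_i$ are not all equal, so $p$ takes every real value. Also $\partial_ip=(c_i-p)/\sum_jx_j\ne0$.

For (iii), put $s=x_1+x_3+x_4$, $t=x_2+x_3-x_4$ and
$$p=\tan(\arctan e^s-\arctan e^t)=\frac{\sinh((s-t)/2)}{\cosh((s+t)/2)}.$$
The two expressions show the two removals. On $s>|t|$, the first derivatives of $p$ are nonzero and $p$ takes every positive value.

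### 2.3 The functional equation

Suppose that $u$ removes $\sigma$ and $v$ removes $\tau$, with $|\sigma|,|\tau|\le r$. Allowing repetitions, list $\sigma$ as $i_1,\dots,i_r$ and $\tau$ as $i_{r+1},\dots,i_{2r}$. For $x^0\in E$, put $w(x)=u\circ f(x^0+\sum_lx_le_{i_l})$, where the $e_i$ are the coordinate vectors. Writing $w_l=\partial_lw$, we have near $0\in\mathbb R^{2r}$
$$\partial_1\cdots\partial_r\,w=0,\qquad\partial_{r+1}\cdots\partial_{2r}\,g(w)=0,\qquad w_1\cdots w_{2r}\neq0.\tag{2.2}$$

For $r=2$ the equations read $w_{12}=0$ and $w_{34}=k(w)w_3w_4$. Put $y=(y_3,y_4)=(x_3,x_4)$ and write $w=a(x_1,y)-b(x_2,y)$. Then $(a,b,y)$ are local coordinates, in which
$$\partial_3=\partial_{y_3}+P\,\partial_a+Q\,\partial_b,\qquad\partial_4=\partial_{y_4}+R\,\partial_a+S\,\partial_b.$$
Here $P,R$ are functions of $(a,y)$, and $Q,S$ are functions of $(b,y)$. The commutation of these vector fields is equivalent to
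$$T:=\partial_4P=\partial_3R,\qquad W:=\partial_4Q=\partial_3S.\tag{2.3}$$
The remaining equation is
$$k(a-b)\,(P-Q)(R-S)=T-W,\tag{2.4}$$
where $P-Q=w_3$ and $R-S=w_4$ are nonzero. Primes on $P,R,T$ denote $\partial_a$.

## 3 Intersection for holomorphic responses

In this section $r=2$, and $w,g$ are holomorphic germs that satisfy (2.2) and $g'\ne0$. After translation, the base point is $a=b=0$, $y=0$. We continue $k$ to the whole plane, determine its poles, and then use the symmetry between the two links.

The first step adapts the classical doubling argument for functions with an addition theorem.

**Lemma 3.1.** *The function $k$ extends meromorphically to $\mathbb C$.*

*Proof.* Equation (2.4) has the form
$$k(a-b)\sum_id_i(a)D_i(b)=\sum_jn_j(a)N_j(b),\tag{3.1}$$
with finite sums and a nonzero sum on the left. We may take the $D_i$ linearly independent, and likewise the $N_j$.

Suppose that $k$ is meromorphic on $|t|<\rho$. Expanding (3.1) in $b$ gives a homogeneous linear system for $(d_i,n_j)$, with coefficients meromorphic on $|a|<\rho$. It has a nonzero solution in the field of meromorphic germs at $0$. It therefore has one in the subfield of meromorphic functions on $|a|<\rho$. Multiplying by a power of $a$ makes this solution holomorphic at $0$. Its $d_i$ are not all zero, since otherwise its $n_j$ would be zero too.

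Repeat the argument with $a$ and $b$ exchanged. We obtain an identity (3.1) whose factors $d_i,D_i,n_j,N_j$ are all meromorphic on the disc of radius $\rho$. Substitute $a=\varepsilon+t/2$ and $b=\varepsilon-t/2$, with $\varepsilon$ small and such that the left sum is not identically zero in $t$. This extends $k$ to $|t|<3\rho/2$. Now iterate. ∎

The functions $P$ and $R$ need not extend in this way. To reach a pole of $k$ we use the following result of Seidenberg [15], in the form given in [12].

**Embedding theorem.** *Let $L_0$ be a countably generated differential field of meromorphic functions on a domain $D\subseteq\mathbb C^n$. Every finitely generated differential field extension of $L_0$ embeds, as a differential field over $L_0$, in the meromorphic functions on some subdomain of $D$.*

**Lemma 3.2.** *Either $k=\kappa/(t-t_0)$, or every pole of $k$ is simple with residue $1$ or $2$. Moreover, if $k=\cot((t-t_0)/2)$, then $P'\not\equiv0$ and $P''^2=-P'^2$.*

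*Proof.* **Step 1: moving to a pole.** Let $t_0$ be a pole. Choose a disc $B$ and a polydisc $Y$, centred at $0$, such that $Q,S,W$ are holomorphic on $B\times Y$. Let $L_0$ be the differential field, for $\partial_a,\partial_{y_3},\partial_{y_4}$, generated by $k(a)$ and the Taylor coefficients of $Q,S,W$ at $b=0$. Its elements are meromorphic on $\mathbb C\times Y$. We can therefore view it both as a field of germs at $0$ and as a field of functions on $(t_0+B)\times Y$.

Embed the extension generated by $P,R$ in the meromorphic functions on a polydisc $V\subseteq(t_0+B)\times Y$. Keep the same letters for the images of $P,R,T$, and shrink $V$ so that they are holomorphic. Equations (2.3) are preserved. The Taylor coefficients of (2.4) in $b$ are polynomial relations over $L_0$, so (2.4) holds on $V\times B$. Since the embedding is injective, $P-Q$ and $R-S$ are not identically zero.

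Put $s=a-b-t_0$. The hypersurface $H=\{s=0\}$ of $V\times B$ projects isomorphically onto $V$. The right side of (2.4) is holomorphic, so $P-Q$ or $R-S$ vanishes on $H$.

**Step 2: one factor vanishes.** By symmetry, assume that $R-S$ vanishes on $H$. Then $S(b,y)=R(b+t_0,y)$ near $H$. Thus $R-S=s\rho$, where $\rho$ is holomorphic and $\rho|_H=R'\not\equiv0$. Since $T-W=\partial_3(R-S)$ and $\partial_3s=P-Q$, we get
$$k(t_0+s)=\frac1s+\frac{\partial_3\rho}{\rho\,(P-Q)}.$$
If $P-Q$ does not vanish identically on $H$, the pole is simple with residue $1$.

**Step 3: both factors vanish.** Now $Q,S,W$ are the translates of $P,R,T$ by $t_0$, and $P'R'\not\equiv0$. With $\delta F=F(a+s/2,y)-F(a-s/2,y)$, equation (2.4) becomes
$$k(t_0+s)\,\delta P\,\delta R=\delta T.\tag{3.2}$$
So $k(t_0+s)$ is odd and has the form $\kappa/s+\kappa_1s+O(s^3)$, with $\kappa\ne0$. Expand using $\delta F=F's+F'''s^3/24+O(s^5)$. The coefficient of $s$ gives $T'=\kappa P'R'$. Substituting this in the coefficient of $s^3$ gives
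$$\pi\varrho=c,\qquad\text{where }\ \pi=P''/P',\quad\varrho=R''/R',\quad c=12\kappa_1/\kappa.$$

Put $\epsilon=\kappa-1$, and assume $\epsilon\neq0$. For a function $F(a,y)$ we have $(\partial_4F)'=\partial_4F'+R'F'$ and $(\partial_3F)'=\partial_3F'+P'F'$. Differentiating (2.3) in $a$ therefore gives
$$\partial_4P'=\partial_3R'=\epsilon P'R'.\tag{3.3}$$
Differentiating $\partial_4\log P'=\epsilon R'$ and $\partial_3\log R'=\epsilon P'$ in $a$ gives
$$\partial_4\pi=R'(\epsilon\varrho-\pi),\qquad\partial_3\varrho=P'(\epsilon\pi-\varrho).\tag{3.4}$$

If $c=0$, one of $\pi,\varrho$ vanishes, and by (3.4) both do. Then $P,R,T$ are affine in $a$, and (3.2) gives $k=\kappa/(t-t_0)$.

If $c\neq0$, put $z=\pi/\varrho=\pi^2/c=c/\varrho^2$. By (3.4),
$$\partial_3\log z=2P'(1-\epsilon z),\qquad\partial_4\log z=2R'(\epsilon/z-1).\tag{3.5}$$
Using (3.3), we find
$$\partial_4\partial_3\log z=2\epsilon P'R'\,\big(1-2\epsilon+(2-\epsilon)z\big),$$
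$$\partial_3\partial_4\log z=2\epsilon P'R'\,\big(2\epsilon-1-(2-\epsilon)/z\big).$$
These are equal, so
$$(2-\epsilon)(z+1/z)=4\epsilon-2.$$
This is impossible for $\epsilon=2$, and otherwise forces $z$ to be constant. Then (3.5) gives $z=\epsilon$ and $\epsilon^2=1$. Since $\kappa\neq0$, we conclude that $\kappa=2$ and $\pi^2=c$.

For the last assertion, $\cot(s/2)=2/s-s/6+O(s^3)$. We are then in the final case, with $c=-1$. The relations $P'\ne0$ and $P''^2=-P'^2$ pull back through the embedding. ∎

**Proposition 3.3.** *Either $h=C(t-t_0)^\kappa$, or $h'''=ch'$ for a constant $c$. In particular (2.1) holds.*

*Proof.* We may assume that $h$ is nonconstant. Define $\tilde h,\tilde k$ from $g^{-1}$ as $h,k$ were defined from $g$. Then
$$h(t)\,\tilde h(g(t))=1.\tag{3.6}$$
Lemmas 3.1 and 3.2 also apply to $\tilde k$, with the two pairs of variables exchanged. If $h$ is a power, we are done. If $\tilde h$ is a power, integration shows that $h$ is a power or an exponential. Otherwise the logarithmic derivatives $k$ and $\tilde k$ have only simple poles with positive integer residues. So $h$ and $\tilde h$ are both entire.

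Let $\Omega=\{h\ne0\}$ and $\tilde\Omega=\{\tilde h\neq0\}$. The germ $g=\int dt/h$ continues along every path in $\Omega$. By (3.6), its values lie in $\tilde\Omega$, and the integral of $dt/h$ around any loop is a period of $\tilde h$. The period group of a nonconstant entire function is trivial or infinite cyclic, so the same is true of the group of these integrals. Let $\tilde\zeta$ be the quotient map of $\mathbb C$ by this group: $\tilde\zeta(t)=t$ or $\tilde\zeta(t)=e^{\mu t}$. Define $\zeta(t)=t$ or $e^{\lambda t}$ in the same way from $g^{-1}$.

The function $G=\tilde\zeta\circ g$ is single valued on $\Omega$. Continuing the identity $G\circ g^{-1}=\tilde\zeta$ around loops in $\tilde\Omega$ shows that $G$ is invariant under the translations defining $\zeta$. Thus $G=M\circ\zeta$ for a holomorphic map $M:\zeta(\Omega)\to\tilde\zeta(\tilde\Omega)$. The symmetric construction gives its inverse.

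An injective holomorphic function has no isolated essential singularity. So $M$ extends meromorphically across the discrete set $\zeta(\mathbb C)\setminus\zeta(\Omega)$, and it stays injective by the open mapping theorem. It then extends across the one or two remaining points of the sphere. Hence $M$ is a Möbius transformation.

Differentiating $\tilde\zeta\circ g=M\circ\zeta$ shows that $h\zeta'$ equals $1/M'(\zeta)$ or $\mu M(\zeta)/M'(\zeta)$. Both are polynomials of degree at most two in $\zeta$. So $h$ is a polynomial of degree at most two, or a linear combination of $1,e^{\lambda t},e^{-\lambda t}$. ∎

## 4 Extension to real responses, higher orders and finite tables

### 4.1 Interactions of any order

**Proposition 4.1.** *For every $r\geq2$ there is a nonzero integer polynomial $\Theta_r$ such that, for every $j$, there is $m$ with the following property. Let $w,g$ be smooth germs with $w_1\cdots w_{2r}\neq0$ and $g'\neq0$. If the two equations in (2.2) hold to order $m$ at $0$, then $\Theta_r(t,g(t),g'(t),\dots)$ vanishes to order $j$ at $w(0)$. For $\Theta_2$ one can take the left side of (2.1) multiplied by a power of $g'$.*

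*Proof.* Put $n=2r$. Let $\mathcal R$ be the ring of differential polynomials over $\mathbb Q$ in two indeterminates $w,z$ and $n$ commuting derivations, with $w_1,\dots,w_n,z_1$ inverted. The indeterminate $z$ stands for $g(w)$. Put $g_l=(w_1^{-1}\partial_1)^lz$. Let $\mathfrak a$ be the differential ideal generated by
$$\partial_1\cdots\partial_rw,\qquad\partial_{r+1}\cdots\partial_nz,\qquad z_iw_1-z_1w_i\quad(1\le i\le n).$$

We use two standard facts about differential $\mathbb Q$-algebras [10]. The radical of a differential ideal is differential. A differential ideal that avoids a multiplicative set lies in a prime differential ideal that avoids it.

It suffices to find $\Theta_r$ with $\Theta_r(w,g_0,g_1,\dots)\in\sqrt{\mathfrak a}$. Indeed, its first $j$ derivatives along $w_1^{-1}\partial_1$ then lie in $\sqrt{\mathfrak a}$ too. The identities expressing this involve finitely many derivatives of the generators, and we evaluate them at $0$.

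Let $r=2$, and suppose that $\mathfrak a$ avoids the powers of $\Theta_2$. Passing to a prime quotient gives a differential field, generated by $w$ and $z$, in which $\mathfrak a$ vanishes and $\Theta_2\ne0$. Embed it in a field of meromorphic functions. Near a generic point $z=g(w)$ for a holomorphic germ $g$, and this contradicts Proposition 3.3.

For general $r$, suppose that no $\Theta_r$ exists. In the same way we get a differential field $L$, generated by $w$ and $z$, in which $\mathfrak a$ vanishes and $w,g_0,g_1,\dots$ are algebraically independent over $\mathbb Q$. By induction, $\partial_ig_l=g_{l+1}w_i$ in $L$.

Following Johnson [9], we view the space $\Omega$ of Kähler differentials of $L$ over $\mathbb Q$ as a module over the ring of operators $\mathcal D=L[\partial_1,\dots,\partial_n]$, with each $\partial_i$ commuting with $d$. The elements
$$\eta_l=dg_l-g_{l+1}\,dw$$
are linearly independent over $L$, and $\partial_i\eta_l=w_i\eta_{l+1}$.

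Filter $\Omega$ by $\Omega_e=\mathcal D_{\le e}\,dw+\mathcal D_{\le e}\,dz$. The associated graded module over $L[\xi_1,\dots,\xi_n]$ is generated by the classes of $dw$ and $dz$. These are killed by $\xi_1\cdots\xi_r$ and $\xi_{r+1}\cdots\xi_n$ respectively. Hence the operator $\Pi=\partial_1\cdots\partial_n$ maps $\Omega_e$ into $\Omega_{e+n-1}$.

Give $\mathcal D\eta_0$ the induced filtration. Its graded module is finitely generated, because $L[\xi_1,\dots,\xi_n]$ is Noetherian. Lifting homogeneous generators gives an integer $e_0$ with $\mathcal D\eta_0\cap\Omega_e\subseteq\mathcal D_{\le e+e_0}\eta_0$ for all $e$. Since $\eta_0\in\Omega_0$, it follows that
$$\Pi^l\eta_0\in\operatorname{span}_L(\eta_0,\dots,\eta_{l(n-1)+e_0}).$$
But the coefficient of $\eta_{ln}$ in $\Pi^l\eta_0$ is $(w_1\cdots w_n)^l\ne0$. Taking $l>e_0$ gives a contradiction. ∎

*Proof of Theorem 1.2.* Apply Proposition 4.1 to (2.2) at every $x^0\in E$. The assertion for $r=2$ is Lemma 2.1. ∎

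### 4.2 The arctangent

By Theorem 1.2, Lemma 2.2 and Section 2.2, the next lemma completes the proof of Theorem 1.1.

**Lemma 4.2.** *If (2.2) with $r=2$ has a smooth real solution for $h(t)=\cos t-A$, then $A=0$.*

*Proof.* Suppose first that $A=\pm1$. After translation, $k=\cot(t/2)$. The Taylor series of $w$ and $k(w)$ at a point generate a differential subfield of the fraction field of $\mathbb R[[x_1,\dots,x_4]]$. Embed this subfield in a field of meromorphic functions. The relation $k'=-(1+k^2)/2\ne0$ is preserved, so we obtain a holomorphic solution for a translate of $k$. Lemma 3.2 gives $(P''/P')^2=-1$. Since $P'=w_{13}/w_1$ and $P''=(\partial_1P')/w_1$, this makes $-1$ a square in the original real field, which is impossible.

Now suppose $A\notin\{0,1,-1\}$. Put $\alpha=e^{ia}$, $\beta=e^{ib}$ and $2A=q+1/q$. Equation (2.4) gives, after clearing denominators if necessary,
$$F:=(P-Q)(R-S)=\chi(\alpha,\beta)\,(T-W),\qquad\chi=\frac{(\alpha-q\beta)(\alpha-\beta/q)}{i(\alpha^2-\beta^2)}.\tag{4.1}$$

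We claim that for each fixed $y$ the functions $P,Q,R,S$ are trigonometric polynomials of degree exactly one. It suffices to prove this on some subintervals of any given intervals of $a$ and $b$. The equation $P'''+P'=0$ and its analogues then hold everywhere by continuity.

**Step 1: rationality.** Clear the denominator in (4.1). The resulting identity holds on the product of the complex Zariski closures of the arcs $(\alpha,P,R,T)$ and $(\beta,Q,S,W)$. The first coordinate of each closure takes all but finitely many values. At $\beta=\pm\alpha\ne0$ the identity forces $T=W$. Thus $T$ and $W$ are generically single valued algebraic functions of $\alpha$ and $\beta$, and there is a rational function $\psi$ with $T=\psi(\alpha^2)$ and $W=\psi(\beta^2)$. Its degree $d$ is positive, since $F\ne0$. Hence
$$iF=(\alpha^2+\beta^2)B-2A\alpha\beta B,\qquad B=\frac{\psi(\alpha^2)-\psi(\beta^2)}{\alpha^2-\beta^2}.$$

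Define the rank of a function of $(\alpha,\beta)$ as the dimension of the span of its sections in either variable. The rank of $B$ is $d$, because the Bézout matrix of coprime polynomials is nonsingular. The first term of $iF$ is even in both variables and the second is odd in both, so their ranks add. The first term has rank at least two, since it is nonzero and vanishes on $\alpha=i\beta$. Expanding $(P-Q)(R-S)$, we obtain
$$3\le d+2\le\operatorname{rank}F\le4.\tag{4.2}$$
In particular none of $P,Q,R,S$ is constant.

The sections of $F$ lie in $\operatorname{span}(1,P,R,PR)$ and in $\operatorname{span}(1,Q,S,QS)$. If both spaces have dimension four, $F$ has rank four. So at least one of them has dimension $\operatorname{rank}F$, and it consists of rational functions. By symmetry, assume that $Q$ and $S$ are rational. Setting $\beta=\alpha/q$ in (4.1) shows that $P$ or $R$ is rational on a subinterval. Then both are.

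**Step 2: poles.** Suppose that one of the four functions, say $P$, has a pole at $\alpha_0\in\mathbb C^*$. Compare leading Laurent coefficients in (4.1). Since $\chi(\alpha_0,\cdot)$ is nonconstant, $R$ is finite at $\alpha_0$ and $S$ is a nonconstant affine function of $\chi(\alpha_0,\cdot)$. So $S$ has poles at $\pm\alpha_0$.

The same reasoning at these two poles shows that $P$ is an affine function of both $\chi(\cdot,\alpha_0)$ and $\chi(\cdot,-\alpha_0)$. The ratio of the residues of $P$ at $\alpha_0$ and $-\alpha_0$ then equals both $-\frac{1-A}{1+A}$ and $-\frac{1+A}{1-A}$. This forces $A=0$, a contradiction.

Thus $P$ and $R$ are real trigonometric polynomials, of degrees $m,n\ge1$. By (4.1), $T$ has poles of order $m+n$ at $\alpha=0$ and at $\alpha=\infty$. So $m+n\le d$, and (4.2) gives $m=n=1$. The same holds for $Q$ and $S$, which proves the claim.

**Step 3: dependence on $y$.** Write
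$$P=\mu_0+\mu\alpha+\bar\mu/\alpha,\qquad R=\nu_0+\nu\alpha+\bar\nu/\alpha,$$
with coefficients smooth in $y$ and $\mu\nu\ne0$. Put $\omega=\arg\mu-\arg\nu$.

Since $q^2\ne1$, neither $P-Q$ nor $R-S$ can vanish on both lines $\alpha=q^{\pm1}\beta$. Replacing $q$ by $1/q$ if necessary, we get $Q(\beta)=P(q\beta)$ and $S(\beta)=R(\beta/q)$. Therefore
$$-iB=\Big(\mu-\frac{\bar\mu}{q\alpha\beta}\Big)\Big(\nu-\frac{q\bar\nu}{\alpha\beta}\Big).$$
As $B$ is even in $\alpha$, we have $q\mu\bar\nu+\bar\mu\nu/q=0$. Thus $e^{2i\omega}\in\{-q^2,-q^{-2}\}$ for every $y$, and $\omega$ is constant.

Now use $T=\partial_4P=\partial_3R$. Since $T$ is even in $\alpha$, the coefficients of $\alpha$ give $\partial_4\arg\mu=-\nu_0$ and $\partial_3\arg\nu=-\mu_0$. The constant terms give
$$4|\mu\nu|\sin\omega=\partial_4\mu_0-\partial_3\nu_0=\partial_3\partial_4\omega=0.$$
Hence $q^2=-1$ and $A=0$, a contradiction. ∎

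### 4.3 Finite tables

We turn a large table into an approximate solution of (2.2), one variable at a time. We use the following consequence of analytic cell decomposition [4]. In a family of sets definable from polynomials and restricted analytic functions, every member is a union of a uniformly bounded number of connected analytic manifolds.

*Proof of Theorem 1.3.* Suppose that $u$ removes $\sigma$ and $v$ removes $\tau$. Fixing the other variables, assume $I=\sigma\cup\tau=\{1,\dots,n\}$. There are finitely many such configurations, so it suffices to treat one. Fix an integer $M\ge2$, to be chosen at the end.

In an *array*, each direction $i\in I$ is either *discrete*, with $N_i$ levels, or *infinitesimal*, with a variable $x_i$. To each choice of discrete levels, the array assigns a real power series in the infinitesimal variables, modulo their $M$-th powers. The constant terms are its *values*. If the values of $w$ lie in $u(K)$, Taylor expansion defines the array $g(w)$.

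For $\rho\subseteq I$, let $\mathcal U_\rho$ be the span of the arrays that are constant in at least one direction of $\rho$. Call $w$ *admissible* if:

- (a) its values lie in $u(K)$ and are injective along each discrete direction;
- (b) in each of its series, each infinitesimal variable has a nonzero linear coefficient;
- (c) $w\in\mathcal U_\sigma$ and $g(w)\in\mathcal U_\tau$.

Any finite subtable of $u\circ f$ is admissible.

We claim that a discrete direction $i$ of an admissible array can be made infinitesimal, provided that $N_i$ is large in terms of $g$, $u(K)$, $M$ and the sizes of the other directions.

Let $w^1,\dots,w^{N_i}$ be the slices in direction $i$. Let $Z$ be the set of arrays $z$ on $I\setminus\{i\}$ that satisfy (a), (b) and
$$z-w^1\in\mathcal U_{\sigma\setminus\{i\}},\qquad g(z)-g(w^1)\in\mathcal U_{\tau\setminus\{i\}}.$$
All the slices belong to $Z$. As $w^1$ varies, these sets form a definable family. So if $N_i$ is large, two slices lie on one connected analytic manifold contained in $Z$.

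By (a), the two slices differ in every value. Each value is therefore a nonconstant analytic function on this manifold. Choose a point and a tangent vector at which all these functions have nonzero derivative, and an analytic arc $z(x_i)$ in the manifold with that tangent. Its Taylor series modulo $x_i^M$ is an admissible array in which direction $i$ is infinitesimal. This proves the claim.

Choose $N_n$, then $N_{n-1}$, and so on down to $N_1$, so that the claim can be applied in the order $1,\dots,n$. Put $N=\max_iN_i$. The result is a polynomial $w$ with $w(0)\in u(K)$ and nonzero first derivatives, such that $\partial_\sigma w$ and $\partial_\tau g(w)$ are $O(|x|^{M-1})$. The substitution of Section 2.3 gives a solution of (2.2) to the same order.

By hypothesis, $\Theta_r(t,g(t),g'(t),\dots)$ is a nonzero analytic function. Its zeros in $u(K)$ therefore have bounded order. For $M$ large in terms of this bound, we contradict Proposition 4.1. ∎

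## 5 Applications

### 5.1 Minimal factorisation

The examples of Section 2.2 show that the lower sets $\Delta(u\circ f)$ need not have a smallest member as $u$ varies. A condition on the interaction graph restores it.

**Theorem 5.1.** *Let $f$ be regular and let $w=u\circ f$ be real analytic. Call $i$ and $j$ neighbours if $\{i,j\}\in\Delta(w)$. Suppose that every $\sigma\in\Delta(w)$ with $|\sigma|\ge2$ has an outside vertex with no neighbour in $\sigma$, and an outside vertex with exactly one neighbour in $\sigma$. Then $\Delta(w)\subseteq\Delta(v\circ f)$ for every link $v$. Consequently, for arbitrary links $v_j$,*
$$f\in\bigcap_j\mathcal F^{v_j}_{\mathcal A_j}\ \Longrightarrow\ f\in\mathcal F^u_{\bigcap_j\hat{\mathcal A}_j}.$$

*Proof.* Suppose that $v$ removes some $\sigma\in\Delta(w)$. By regularity $|\sigma|\geq2$. The chain rule gives
$$0=\partial_\sigma g(w)=\sum_{j=1}^{|\sigma|}B_j\,g^{(j)}(w),$$
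where each $B_j$ is a polynomial in the derivatives $\partial_\rho w$ with $\emptyset\ne\rho\subseteq\sigma$, and $B_1=\partial_\sigma w$. Fix $x^0$ with $B_1(x^0)\neq0$.

Varying an outside variable with no neighbour in $\sigma$ changes $w$ and leaves the $B_j$ fixed. So $\sum_jB_j(x)g^{(j)}(t)=0$ for all $x$ near $x^0$ and all $t$ near $w(x^0)$. Thus $g'$ is locally a nonzero exponential polynomial. Any of its exponents $\lambda\in\mathbb C$ satisfies $\sum_jB_j(x)\lambda^{j-1}=0$ for all these $x$. Hence $\lambda\ne0$, and $\partial_\sigma e^{\lambda w}\equiv0$ by analyticity.

Choose a minimal $\tau\subseteq\sigma$ with $\partial_\tau e^{\lambda w}\equiv0$. Then $|\tau|\ge2$, so some $l\notin\tau$ has exactly one neighbour $i\in\tau$. The function $\Phi=\partial_{\tau\setminus\{i\}}e^{\lambda w}$ is not identically zero. It satisfies $\partial_i\Phi=0$ and $\partial_l\Phi=\lambda w_l\Phi$. Therefore $\lambda w_{il}\Phi=0$, which is impossible for nonzero analytic functions. ∎

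The hypothesis holds for any translation-invariant interaction graph of fixed finite range on a large discrete torus. A distant vertex has no neighbour in $\sigma$. To find a vertex with exactly one, take a generic linear form, and add the edge vector that maximises it to the point of $\sigma$ that maximises it.

### 5.2 Markov properties and Hammersley–Clifford

When the two removed pairs share a variable, we are in the setting of the graphoid intersection axiom, and a direct computation applies.

**Lemma 5.1.** *Let $f$ be regular and let $i,j,l$ be distinct. If $u$ removes $\{i,j\}$, $v$ removes $\{i,l\}$, and no link removes $\{j,l\}$, then $u=v$.*

*Proof.* Put $\gamma_u=-u''/u'$, $\gamma_v=-v''/v'$ and $\delta=\gamma_u-\gamma_v$. Then $f_{ij}=\gamma_u(f)f_if_j$ and $f_{il}=\gamma_v(f)f_if_l$. Comparing the two resulting expressions for $f_{ijl}$ gives
$$\delta'(f)f_jf_l+\delta(f)f_{jl}=0.$$
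So $\delta\circ f$ satisfies a homogeneous linear differential equation along every path in $E$. It vanishes either everywhere or nowhere. In the second case, a primitive of $\delta$ is a link that removes $\{j,l\}$. Hence $\delta=0$. ∎

A *module* of a graph is a set $M$ of vertices such that each outside vertex is adjacent to all of $M$ or to none of it.

**Theorem 5.2 (Hammersley–Clifford with unknown links).** *Let $f$ be regular. Let $G$ be the graph on $I$ whose edges are the pairs that no link removes, and let $\mathcal C$ be its set of cliques. If every module of $G$ other than $I$ is a clique, then $f\in\mathcal F^u_{\mathcal C}$ for some link $u$. This link is unique unless $G$ is complete.*

*Proof.* Assume that $G$ is not complete. Relate two non-edges $\{i,j\}$ and $\{i,l\}$ when $\{j,l\}$ is an edge, and take the equivalence relation that this generates. By Lemma 5.1, all non-edges in one class are removed by the same link.

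Gallai's results [6], applied to the complement of $G$, state that the vertices covered by a class form a module, and that distinct classes cover distinct sets. Such a module contains a non-edge, so here it equals $I$. There is therefore only one class, and a single link $u$ removes every non-edge. Now (1.1) gives $u\circ f\in U_{\mathcal C}$, as in [16]. The link is unique because any removed pair determines it. ∎

The theorem applies to paths with at least four vertices and to cycles with at least five. For the cycle of length four, put $X=x_1+x_2+x_3$ and $Y=x_1-x_2+x_4$, and consider $f=XY$ on a box where $X>Y>0$. The identity removes $\{1,2\}$ and the logarithm removes $\{3,4\}$. For the four other pairs, $f_if_j/f_{ij}$ is, up to sign, one of $X(X\pm Y)$ and $Y(X\pm Y)$, and none of these is a function of $XY$. So $G$ is the cycle of length four, and no link factorises $f$ over its cliques.
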